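# Minimax Regret for Reinforcement Learning with Convex Costs and Shadow Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many controllers for storage and resource allocation solve one convex program per period and use its dual variables to improve an estimate of the value function. Convergence of such methods is known for scalar or separable models, but to our knowledge the best achievable regret with a vector state has been open. We determine it. With $H$ steps, $K$ episodes and state dimension $d\ge2$, the minimax regret is of order $HK^{(d+1)/(d+3)}$, up to constants depending only on $d$. The optimal algorithm forecasts shadow prices and never estimates a value.

We also give a polynomial time algorithm, based on an adaptive partition, which updates one cutting plane per step and has regret of order $K^{(d+2)/(d+4)}$ up to logarithms. It reports valid lower bounds on the optimal cost, and we show that its exponent is optimal for that task. Both rates improve on the rate $K^{(d+1)/(d+2)}$ of Lipschitz reinforcement learning.

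## 1 Introduction

In many applications of reinforcement learning (RL) the state is a vector of resource levels and each period's decision is a convex program. The controller adds a convex estimate of the future cost to the current cost and calls a solver. Along with the decision, the solver returns *shadow prices*, the marginal costs of the resources on hand.

Learning from these prices is an established technique in approximate dynamic programming [9, 17, 21]. It needs no model of the noise and only one solve per period. Its analysis is difficult for three reasons. A price is noisy, it describes only the state that was visited, and it is biased by the controller's own error at later steps.

General nonparametric RL ignores both convexity and prices. In dimension $d$ it needs about $\epsilon^{-(d+2)}$ episodes to reach accuracy $\epsilon$ [2, 23, 25]. A convex function can be approximated by $\epsilon^{-d/2}$ planes [5], and a plane takes $\epsilon^{-2}$ samples to estimate, so one might expect the answer here to be $\epsilon^{-(d+4)/2}$. We show that this is the cost of certifying the optimal value, and that acting well is polynomially cheaper.

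### 1.1 Our Contributions

We give two algorithms, PriceHedge and AdaCut, and two lower bounds.

**Informal Theorem.** *For convex MDPs with price feedback and fixed $d\ge2$, the minimax expected regret is $\Theta(HK^{\frac{d+1}{d+3}})$. If the learner must also announce a valid lower bound on each episode's optimal cost, the best cumulative error of these bounds is $\widetilde\Theta(K^{\frac{d+2}{d+4}})$ for fixed $H$.*

| Method | Regret | Solves for accuracy $\epsilon$ | Polynomial time |
|---|---|---|---|
| Lipschitz discretization [2, 23, 25] | $K^{\frac{d+1}{d+2}}$ | $\epsilon^{-(d+2)}$ | yes |
| Dual dynamic programming [12, 27], with $\epsilon^{-2}$ scenarios per step | offline | $\epsilon^{-(d+2)}$ | yes |
| AdaCut | $K^{\frac{d+2}{d+4}}$ | $\epsilon^{-(d+4)/2}$ | yes |
| PriceHedge | $K^{\frac{d+1}{d+3}}$ | $\epsilon^{-(d+3)/2}$ | no |
| Lower bound | $K^{\frac{d+1}{d+3}}$ | $\epsilon^{-(d+3)/2}$ | |

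*Table 1. Worst-case rates for fixed $H$ and $d$, without logarithms. The first two rows were proved under different access models. In the first, $d$ is the dimension of the space being discretized.*

### 1.2 Motivating Examples

**Energy Storage:** An operator dispatches $d$ reservoirs under random inflows and loads. Each dispatch is an expensive convex program whose duals are the marginal values of stored water. The number of solves is the natural measure of effort.

**Inventory with Censored Demand:** A retailer can often tell whether slightly more stock would have sold, but not how much demand was lost. It then has local sensitivity information, and cannot replay the period from a different inventory level.

### 1.3 Related Work

**Learning from Dual Variables:** The closest earlier algorithms are those of Godfrey and Powell [9], Powell, Ruszczyński and Topaloglu [21], and Nascimento and Powell [17]. They update piecewise linear value functions from sampled slopes. Their guarantees are asymptotic and concern separable approximations or a scalar resource. Stochastic dynamic linear programming [8] handles vector states, but it reuses past noise realizations and its guarantee is also asymptotic.

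**Dual Dynamic Programming:** The method of Pereira and Pinto [20] builds each cut from an expectation over all scenarios. Lan [12] and Zhang and Sun [27] prove iteration bounds of order $\epsilon^{-d}$. Leclère [14] shows that random forward passes have complexity polynomial in the horizon. Dynamic stochastic approximation [13] depends mildly on dimension but exponentially on the horizon.

**Nonparametric and Exogenous RL:** Regret bounds are known under Lipschitz [2, 23, 25] and higher order smoothness assumptions [15]. Convex value functions need not be differentiable, so higher order results do not apply. Hindsight learning [24] assumes that an observed noise trace can be replayed from other states. That is stronger feedback than ours, and our lower bounds do not cover it.

**Techniques We Use:** Our regret decomposition is a quantitative form of the duality conditions of Rockafellar and Wets [22]. PriceHedge combines defensive forecasting [26] with the tree of exponential weights from [3]. Its test functions resemble those of proper calibration [19]. The exponent $(d+1)/(d+3)$ has appeared for a different problem, swap regret [6].

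AdaCut refines a cell once its statistical error has fallen to its discretization error, as in zooming [11] and in the algorithms of Sinclair, Banerjee and Yu [23]. It also uses the forecast hedging rule of Foster and Hart [7], the coordinates of Minty [16], Moreau envelopes [18], and the $(1+1/H)$ recursion of Q-learning [10] in batched form [28].

### 1.4 Outline of Paper

Section 2 defines the model and Section 3 the algorithms. Section 4 states the results and Section 5 sketches the proofs. Appendices A–E contain the complete proofs.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $d$.

### 2.1 Convex MDPs and Value Functions

The state space is $X=[0,1]^d$. At step $h\in[H]$, nature draws a lower semicontinuous, jointly convex function
$$f_h:X\times X\to[0,1]\cup\{+\infty\}$$
from an unknown distribution, independently of everything before. The number $f_h(x,y)$ is the cost of moving from $x$ to $y$. Infinite values encode constraints, and any other controls are minimized out. Define
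$$(T_fW)(x)=\min_{y\in X}\,[f(x,y)+W(y)],\qquad V_{H+1}=0,\qquad V_h=\mathbb E\,T_{f_h}V_{h+1}.$$
Then $V_h$ is the optimal expected cost from step $h$ onward.

**Assumption 1 (Bounded Prices).** There are known $L_1,\dots,L_H\in[0,1]$, with $L_{H+1}=0$, such that $T_{f_h}W$ is finite and $L_h$-Lipschitz on $X$ whenever $W:\mathbb R^d\to\mathbb R$ is convex and $L_{h+1}$-Lipschitz.

The bound of one is a choice of units. The assumption holds, for example, if resources can be bought or discarded at a bounded unit cost, as in the regularization of [27]. By induction, $V_h$ is convex and $1$-Lipschitz. Let $\Lambda_h=\{s:|s|\le L_h\}$.

### 2.2 Price Feedback and Regret

Episode $k\in[K]$ starts at a state $x_1^k$, which may depend on earlier episodes. At step $h$ the learner submits a convex $L_{h+1}$-Lipschitz function $W_{h+1}^k$ on $\mathbb R^d$, with $W_{H+1}^k=0$. Dropping the index $k$, the solver returns:

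- the next state $x_{h+1}$, which minimizes $f_h(x_h,\cdot)+W_{h+1}$;
- the cost $c_h=f_h(x_h,x_{h+1})$;
- prices $g_h\in\Lambda_h$ and $s_{h+1}\in\partial W_{h+1}(x_{h+1})$ satisfying

$$f_h(x,y)\ge c_h+\langle g_h,x-x_h\rangle-\langle s_{h+1},y-x_{h+1}\rangle\qquad\text{for all }x,y\in X.\tag{1}$$

Such prices exist. Take a subgradient $g_h\in\Lambda_h$ of $T_{f_h}W_{h+1}$ at $x_h$. Then $(x_h,x_{h+1})$ minimizes $f_h(x,y)+W_{h+1}(y)-\langle g_h,x\rangle$, and the subdifferential sum rule gives $s_{h+1}$. The solver breaks ties by a fixed measurable rule, which is part of the instance. The learner sees nothing else about $f_h$.

We think of $s_h$ as the *forecast* price at $x_h$ and of $g_h$ as the *realized* price. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(\sum_{h=1}^Hc_h^k-V_1(x_1^k)\Big).$$

### 2.3 Responses, Entropy and Exponential Weights

**Definition 2.1.** Let $\Psi_V(s)=\max_{u\in X}[\langle s,u\rangle-V(u)]$. A point $u\in X$ is an **$\epsilon$-response** of $V$ to $s$ if $\langle s,u\rangle-V(u)\ge\Psi_V(s)-\epsilon$.

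We use two published results.

**Lemma 2.2 (Bronshtein [1]).** *Let $m\ge1$ and $0<\epsilon\le1$. The convex $1$-Lipschitz functions on $[0,1]^m$ bounded in absolute value by $b$ can be partitioned into at most $\exp(C_{m,b}\,\epsilon^{-m/2})$ sets of sup-norm diameter at most $\epsilon$.*

**Lemma 2.3 ([4, Theorem 2.2]).** *Suppose that in each of $K$ rounds the losses of $n$ experts lie in an interval of length $R$. Run exponential weights with rate $\sqrt{8\ln n/K}/R$. On every such sequence, the cumulative weighted average loss exceeds that of any expert by at most $R\sqrt{K\ln n/2}$.*

## 3 Algorithms

### 3.1 PriceHedge

Set
$$\delta=K^{-2/(d+3)},\qquad J=\lceil\log_2(1/\delta)\rceil,\qquad\delta_j=\frac{\delta}{(j+1)^2},\qquad p_j=2\sum_{0\le i<j}\delta_i.$$
Note that $p_j+\delta_j<4\delta$ for every $j\ge0$.

**Hierarchical Partition:** The *skeleton* $\Sigma_j$ is the set of points of $X$ with at least one coordinate in $2^{-j}\mathbb Z$. It is a union of $d(2^j+1)$ unit cubes of dimension $d-1$.

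Let $\mathcal V$ be the set of convex $1$-Lipschitz functions on $X$ that vanish at the origin. We build a tree of nested partitions of $\mathcal V$, with root $\mathcal V$ at depth $-1$ and leaves at depth $J$. To form depth $j$, refine depth $j-1$ by applying Lemma 2.2 with $\epsilon=\delta_j$ on each cube of $\Sigma_j$. Two functions in the same depth $j$ node then differ by at most $\delta_j$ on $\Sigma_j$. For $d\ge2$, the number $N_j$ of nonempty nodes at depth $j$ satisfies
$$\ln N_j\lesssim\sum_{i\le j}2^i\delta_i^{-(d-1)/2}\lesssim2^j(j+1)^{d-1}\delta^{-(d-1)/2}.\tag{2}$$
For $d=1$ the skeleton is finite, and rounding values gives $\ln N_j\lesssim2^j\ln(2/\delta_j)$.

**Experts:** Choose a representative $U_\omega\in\omega$ for each node. If $\omega$ has depth $j\ge0$ and the path to it is $\omega_0,\dots,\omega_j=\omega$, define
$$\psi_\omega(s)=\max_{0\le i\le j}\ \max_{y\in\Sigma_i}\big[\langle s,y\rangle-U_{\omega_i}(y)-p_i\big],\qquad\phi_\omega(s)=\mathbb E\,\psi_\omega(s+\delta Z),\tag{3}$$
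where $Z$ is uniform on the unit ball. The penalties $p_i$ ensure that a finer skeleton is used only when it gives a definite gain.

**Selection Rule:** For each $h\in\{2,\dots,H\}$, every internal node $\omega$ holds a distribution $q_\omega$ on its children, initially uniform. Put $\bar\phi_\omega=\phi_\omega$ at leaves and $\bar\phi_\omega=\sum_{\omega'}q_\omega(\omega')\bar\phi_{\omega'}$ at internal nodes. The submitted function is
$$W_h(y)=\max_{s\in\Lambda_h}\big[\langle s,y\rangle-\bar\phi_{\rm root}(s)\big].\tag{4}$$
It is convex and $L_h$-Lipschitz.

**Update Rule:** After the episode, each non-root node $\omega'$ receives the loss $\langle g_h-s_h,\nabla\bar\phi_{\omega'}(s_h)\rangle$. Each internal node of depth $j$ updates $q_\omega$ as in Lemma 2.3, with range $R_j=288\sqrt d\,(j+2)^22^{-j}$.

### 3.2 AdaCut

Fix a failure probability $\gamma\in(0,1)$ and set
$$\beta^2=8d\ln(2^{d+1}HK^2/\gamma),\qquad n_j=16^j\lceil\beta^2\rceil,\qquad A=2^{d+5}H.$$
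For each $h\in[H]$ the algorithm stores a list of affine functions, called *cuts*, which initially contains only zero. The function $W_h$ is their maximum.

**Adaptive Partition:** For each $h$ we keep a partition of $[-1,2]^d$ into dyadic cubes, starting with a single cube at level $0$. A point of this space represents a state plus a price. A cube $B$ at level $j$ has center $z_B$ and half-diagonal $\rho_B=\frac32\sqrt d\,2^{-j}$. It holds an open batch of samples. Let $\bar g_B$ be the average realized price in that batch, or zero if the batch is empty.

**Selection Rule:** At state $x_h$, find a distribution $w$ on the current cubes such that
$$\sum_Bw_B\big(|x_h+g-z_B|^2-|g-\bar g_B|^2-\rho_B^2\big)\le0\qquad\text{for all }g\in[-1,1]^d.\tag{5}$$
Each bracket is affine in $g$. For any fixed $g$, the bracket of a cube containing $x_h+g$ is nonpositive. Hence $w$ exists by the minimax theorem. Draw $B\sim w$ before $f_h$ is drawn.

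**Update Rule:** After the solve, add the sample cut
$$\lambda_h(y)=c_h+W_{h+1}(x_{h+1})+\langle g_h,y-x_h\rangle$$
to the open batch of $B$. We identify a batch $I$ with its set of episodes and define its cut as
$$\ell_I=\frac1{|I|}\sum_{k\in I}\lambda_h^k-\frac\beta{\sqrt{|I|}}.$$
When a batch at level $j$ reaches size $n_j$, store $\ell_I$ permanently and open an empty batch. All stored slopes lie in $\Lambda_h$, so $W_h$ is $L_h$-Lipschitz.

**Splitting Rule:** A complete batch at level $j$ has confidence width at most $4^{-j}$, which is of order $\rho_B^2$. When a cube has completed $A$ batches, replace it by its $2^d$ children.

## 4 Main Results

### 4.1 Regret Guarantees

**Theorem 4.1.** *Under Assumption 1 with $d\ge2$, PriceHedge satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\lesssim HK^{\frac{d+1}{d+3}}.$$
*For $d=1$ the bound is $H\sqrt{K\ln(2K)}$. With probability at least $1-\gamma$, the same bounds hold for $\mathrm{Regret}(K)$ after adding $\sqrt{HK\ln(1/\gamma)}$.*

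**Theorem 4.2.** *Under Assumption 1, the following holds for AdaCut with probability at least $1-\gamma$. We have $W_h^k\le V_h$ on $X$ for all $h$ and $k$, and*
$$\max\Big\{\mathrm{Regret}(K),\ \sum_{k=1}^K(V_1-W_1^k)(x_1^k)\Big\}\lesssim H\big(H\ln(2HK/\gamma)\big)^{\frac2{d+4}}K^{\frac{d+2}{d+4}}.$$

**Policy Identification:** For a fixed initial state, a uniformly chosen policy from $K\asymp(H/\epsilon)^{(d+3)/2}$ episodes of PriceHedge is $\epsilon$-optimal in expectation when $d\ge2$. This needs no smoothness, strong convexity or coverage assumption.

### 4.2 Lower Bounds

Here $L_1=\dots=L_H=1$. Both bounds also apply to a stronger learner, which sees $f_h(x,\cdot)$ for all $x$ in an arbitrarily small neighborhood of $x_h$ and then chooses any feasible next state.

**Theorem 4.3.** *For all $d,K\ge1$ and $H\ge2$, every algorithm has an instance with polyhedral costs on which*
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{H}{1024\,d}\,K^{\frac{d+1}{d+3}}.$$

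**Theorem 4.4.** *Suppose an algorithm announces a number $\underline V^k$ on seeing $x_1^k$. Suppose that on every instance, with probability at least $7/8$, we have $\underline V^k\le V_1(x_1^k)$ for all $k$. Then on some instance with i.i.d. initial states,*
$$\mathbb E\sum_{k=1}^K\big(V_1(x_1^k)-\underline V^k\big)_+\ge\frac1{512\,d}\,K^{\frac{d+2}{d+4}}.$$

**Comparison to the Upper Bounds:** For $d\ge2$, Theorems 4.1 and 4.3 agree in both $H$ and $K$. For $d=1$ they differ by $\sqrt{\ln K}$. Theorems 4.2 and 4.4 agree in the exponent of $K$. We do not claim that the horizon dependence of AdaCut is optimal.

**Comparison to Optimism:** Standard optimistic analyses bound regret by the gap between the incurred cost and a valid lower bound. By Theorem 4.4, that gap can be polynomially larger than the minimax regret.

### 4.3 Space and Time Complexity

**Theorem 4.5.** *For each $h$, AdaCut stores $\lesssim H^{4/(d+4)}K^{d/(d+4)}$ cuts and cubes. In addition to the call to the solver, each step solves one linear program with a nonnegative variable per cube and $2^d+1$ constraints.*

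PriceHedge keeps a number of weights that is exponential in a power of $K$. Its role is to establish the statistical rate.

## 5 Proof Sketch

### 5.1 From Regret to Price Forecasts (Appendix A)

Let $m_h(s)$ be an approximate response of $V_h$ to $s$. Summing (1) along an episode bounds its regret by
$$\sum_h\langle g_h-s_h,\ x_h-m_h(s_h)\rangle,$$
up to martingale and approximation terms. The bias from later steps cancels in this sum. We are left with a separate online linear problem at each step, in which the comparator is the map $m_h$.

### 5.2 Chaining on Skeletons (Appendices B and C)

Describing $V_h$ to accuracy $\delta$ takes about $\delta^{-d/2}$ bits. Locating a response to within $2^{-j}$ takes far fewer. Any longer move must cross $\Sigma_j$, and by convexity a profitable move already shows a profit at the crossing. So it is enough to know $V_h$ on $\Sigma_j$, which takes about $2^j\delta^{-(d-1)/2}$ bits.

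Level $j$ therefore contributes about $2^{-j}(K2^j\delta^{-(d-1)/2})^{1/2}$ to the regret. The coarsest level dominates, and balancing it against $K\delta$ gives Theorem 4.1.

### 5.3 Averaging Noisy Cuts (Appendix D)

An average of cuts loses little when their values of state plus mean price are close. The mean price is unknown, and grouping samples by their realized price would bias the average. Rule (5) chooses the group in advance and loses only $\rho_B^2$ per sample. Progress within a cube then telescopes, and the initial error of each cube is charged to its parent.

## 6 Conclusion

We have determined the minimax regret of convex MDPs with price feedback, and shown that certifying the optimal cost is strictly harder than approaching it. We do not know whether the exponent $(d+1)/(d+3)$ can be reached in polynomial time for every fixed $d$. The dependence of the constants on $d$ also remains open.

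## A Regret Decomposition

**Lemma A.1.** *For $2\le h\le H$, let $m_h:\Lambda_h\to X$ be a fixed measurable map such that $m_h(s)$ is an $\epsilon$-response of $V_h$ to $s$. In an episode of any algorithm, set $u_1=x_1$, set $u_h=m_h(s_h)$ for $h\ge2$, and let $\mu_h=(T_{f_h}V_{h+1})(u_h)-V_h(u_h)$. Then*
$$\sum_{h=1}^Hc_h-V_1(x_1)\le\sum_{h=2}^H\big(\langle g_h-s_h,x_h-u_h\rangle+\epsilon\big)+\sum_{h=1}^H\mu_h.$$
*Across steps and episodes, the $\mu_h$ form a martingale difference sequence with $|\mu_h|\le1+\sqrt d$.*

*Proof.* For $h\ge2$ let $D_h=\langle s_h,x_h\rangle-\Psi_{V_h}(s_h)$. Since $s_{H+1}=0$ and $V_{H+1}=0$, we have $D_{H+1}=0$. Put $x=u_h$ in (1), add $V_{h+1}(y)$ to both sides, and minimize over $y$. This gives
$$V_h(u_h)+\mu_h\ge c_h+\langle g_h,u_h-x_h\rangle+D_{h+1}.$$
For $h=1$ this says $c_1\le V_1(x_1)-D_2+\mu_1$. For $h\ge2$, Definition 2.1 gives $V_h(u_h)\le D_h+\langle s_h,u_h-x_h\rangle+\epsilon$, so
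$$c_h\le D_h-D_{h+1}+\langle g_h-s_h,x_h-u_h\rangle+\epsilon+\mu_h.$$
Summing over $h$ proves the inequality.

The point $u_h$ is determined before $f_h$ is drawn, so $\mu_h$ has conditional mean zero. Also, $(T_{f_h}V_{h+1})(u_h)$ lies in $[\min_XV_{h+1},\,1+\max_XV_{h+1}]$, an interval of length at most $1+\sqrt d$. ∎

## B Properties of the Hierarchical Partition

Each $\psi_\omega$ is convex and Lipschitz, hence differentiable almost everywhere. If $(i,y)$ attains the maximum in (3), then $y$ is a subgradient at $s$. It therefore equals $\nabla\psi_\omega(s)$ wherever the gradient exists. By dominated convergence, $\phi_\omega$ is convex and differentiable, with
$$\nabla\phi_\omega(s)=\mathbb E\,\nabla\psi_\omega(s+\delta Z)\in X.\tag{6}$$

**Lemma B.1 (Refinement Moves Responses Little).** *Let $\omega$ be a node of depth $j\ge0$ and $\omega'$ a child of $\omega$. For every $s$,*
$$\|\nabla\phi_{\omega'}(s)-\nabla\phi_\omega(s)\|_\infty\le6(j+1)^22^{-j}.$$

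*Proof.* By (6), it suffices to prove the bound for $\psi_\omega$ and $\psi_{\omega'}$ at a point $s$ where both are differentiable. Write $\psi=\psi_\omega(s)$, and let $(i,y)$ attain this value. If $\psi_{\omega'}(s)=\psi$, then $(i,y)$ attains both maxima and the gradients agree.

Otherwise $\psi_{\omega'}(s)>\psi$, and the larger value is attained at a pair $(j+1,y')$. Let $G(u)=\langle s,u\rangle-U_{\omega'}(u)$, a concave function. The representative $U_{\omega'}$ belongs to every ancestor $\omega_l$, so it is within $\delta_l$ of $U_{\omega_l}$ on $\Sigma_l$. Hence
$$G(y')>\psi+p_j+2\delta_j,\qquad G(y)\ge\psi-\delta,\qquad G(u)\le\psi+p_j+\delta_j\quad\text{for }u\in\Sigma_j.$$
Set $a=G(y')-(\psi+p_j+\delta_j)$. Then $a>\delta_j$ and $G(y')-G(y)\le a+5\delta$.

Let $r=\|y-y'\|_\infty$. We may assume $r\ge2^{-j}$. Following a coordinate that attains $r$, we find $t\in[0,2^{-j}/r]$ such that $u=y'+t(y-y')$ lies in $\Sigma_j$. By concavity,
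$$a\le G(y')-G(u)\le t\big(G(y')-G(y)\big)\le\frac{2^{-j}}r(a+5\delta).$$
Thus $r\le2^{-j}(1+5\delta/\delta_j)\le6(j+1)^22^{-j}$. ∎

**Lemma B.2 (Leaves Are Accurate).** *If $V$ belongs to the leaf $\omega$ and $|s|\le1$, then $\nabla\phi_\omega(s)$ is an $(8+\sqrt d)\delta$-response of $V$ to $s$.*

*Proof.* Let $|s'-s|\le\delta$, so that $\langle s',\cdot\rangle-V$ is $3$-Lipschitz. Every point of $X$ is within $2^{-J}\le\delta$ of $\Sigma_J$. Taking $i=J$ in (3) gives
$$\psi_\omega(s')\ge\Psi_V(s')-3\delta-\delta_J-p_J\ge\Psi_V(s')-7\delta.$$
Any maximizing pair $(i,y)$ satisfies $\langle s',y\rangle-V(y)\ge\psi_\omega(s')-\delta$. So $y$ is an $8\delta$-response to $s'$. Since $X$ has diameter $\sqrt d$, it is an $(8+\sqrt d)\delta$-response to $s$. The set of such responses is closed and convex, and (6) completes the proof. ∎

## C Regret Bound for PriceHedge

*Proof of Theorem 4.1.* For $h\ge2$, let $\omega^*$ be the leaf containing $V_h-V_h(0)$, and set $m_h=\nabla\phi_{\omega^*}$. Adding a constant to a function does not change its responses. By Lemma B.2, Lemma A.1 therefore applies with $\epsilon=(8+\sqrt d)\delta$.

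Fix $h$. By (4), $W_h$ is the conjugate of the closed convex function that equals $\bar\phi_{\rm root}$ on $\Lambda_h$ and $+\infty$ elsewhere. So $s_h\in\partial W_h(x_h)$ attains the maximum in (4) at $y=x_h$. Since $g_h\in\Lambda_h$, first order optimality gives
$$\langle g_h-s_h,\ x_h-\nabla\bar\phi_{\rm root}(s_h)\rangle\le0.$$
Let $\mathcal L(\omega)=\sum_k\langle g_h^k-s_h^k,\nabla\bar\phi^k_\omega(s_h^k)\rangle$. It follows that
$$\sum_k\langle g_h^k-s_h^k,\ x_h^k-m_h(s_h^k)\rangle\le\mathcal L({\rm root})-\mathcal L(\omega^*).\tag{7}$$

Next we check the loss ranges. Let $\omega$ be an internal node of depth $j\ge0$. By Lemma B.1, the gradient of any leaf below $\omega$ differs from $\nabla\phi_\omega$ in $\|\cdot\|_\infty$ by at most
$$\sum_{i\ge j}6(i+1)^22^{-i}\le72(j+1)^22^{-j}.$$
The same bound holds for convex combinations of these leaves. As $|g_h-s_h|\le2$, the losses of the children of $\omega$ lie in an interval of length $R_j$. At the root all gradients lie in $X$, so the range is at most $2\sqrt d\le R_{-1}$.

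In each round, the loss of an internal node is the $q_\omega$-average of its children's losses. Apply Lemma 2.3 at each node on the path to $\omega^*$ and use (2):
$$\mathcal L({\rm root})-\mathcal L(\omega^*)\le\sum_{j=-1}^{J-1}R_j\sqrt{K\ln N_{j+1}/2}\lesssim\sqrt K\,\delta^{-\frac{d-1}4}\sum_{j\ge-1}(j+2)^{\frac{d+3}2}2^{-j/2}.$$
The series converges. Combining this with (7) and Lemma A.1 gives, on every sample path,
$$\mathrm{Regret}(K)-\sum_{k,h}\mu_h^k\lesssim H\big(\sqrt K\,\delta^{-\frac{d-1}4}+K\delta\big)=2HK^{\frac{d+1}{d+3}}.$$
For $d=1$, use $\ln N_j\lesssim2^j\ln(2/\delta_j)$ instead. Taking expectations, or applying the Azuma–Hoeffding inequality to the $\mu_h^k$, finishes the proof. ∎

## D Analysis of AdaCut

Throughout, $W_h^k$ is the function at the start of episode $k$. "Batch" means a nonempty batch as it stands after episode $K$, whether complete or not.

### D.1 Concentration and Optimism

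**Lemma D.1.** *With probability at least $1-\gamma/2$, every batch $I$ at every step $h$ satisfies $\ell_I\le V_h$ on $X$. In particular, $W_h^k\le V_h$.*

*Proof.* Let $\bar\lambda_h^k$ be the conditional mean of $\lambda_h^k$ given everything before $f_h^k$ is drawn, including the selected cube. At a vertex $y$ of $X$, the value $\lambda_h^k(y)$ lies in a predictable interval of length $1+3\sqrt d\le4\sqrt d$.

Fix $h$, $y$, an episode $k_0$ and $m\le K$. Sum $(\lambda_h^k-\bar\lambda_h^k)(y)$ over the first $m$ members of the batch whose first member is $k_0$, or over as many as exist. Membership is predictable. By the Azuma–Hoeffding inequality, this sum exceeds $\beta\sqrt m$ with probability at most $e^{-\beta^2/(8d)}$.

Take a union bound over the $2^dHK^2$ choices. With probability at least $1-\gamma/2$, every batch satisfies $\ell_I\le|I|^{-1}\sum_{k\in I}\bar\lambda_h^k$ at the vertices, and hence on $X$.

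Now use backward induction on $h$. By (1) and $s_{h+1}\in\partial W_{h+1}(x_{h+1})$, we have $\lambda_h^k\le T_{f_h^k}W_{h+1}^k$ for every realization of $f_h^k$. If $W_{h+1}^k\le V_{h+1}$, this gives $\bar\lambda_h^k\le V_h$. The zero cut is valid because costs are nonnegative. ∎

### D.2 Charging Errors to Parent Cubes

Work on the event of Lemma D.1. Fix $h$ and drop it from the notation. In episode $k$, write $x_k,g_k,\lambda_k$ for the state, realized price and sample cut. Let $z_k,\rho_k,\bar g_k$ be the center, half-diagonal and pre-update average of the selected cube. Let $i_k$ be the position of $k$ in its batch. Define
$$\Delta_k=\lambda_k(x_k)-W^k(x_k),\qquad\eta_k=V(x_k)-\lambda_k(x_k),$$
$$\chi_k=|x_k+g_k-z_k|^2-|g_k-\bar g_k|^2,\qquad\sigma_k=\frac{\chi_k}2+\frac{\beta+2}{\sqrt{i_k}}.$$

**Lemma D.2.** *On the event of Lemma D.1,*
$$\sum_k\Delta_k\le Hn_0+\sum_k\sigma_k+\frac1H\sum_k\Big(\eta_k+\sigma_k+\frac{\rho_k^2}2\Big).$$

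*Proof.* **Step One: Envelopes.** For an affine function $\ell$ with slope $g$, let $M_\ell(z)=\ell(z)-\frac12|g|^2$. Completing the square gives
$$\ell(y)+\tfrac12|z-y|^2=M_\ell(z)+\tfrac12|z-g-y|^2.\tag{8}$$
Let $M_V(z)=\min_{y\in X}[V(y)+\frac12|z-y|^2]$ and
$$D(\ell,z)=M_V(z)-M_\ell(z)=\min_{y\in X}\big[V(y)-\ell(y)+\tfrac12|z-g-y|^2\big].$$
If $\ell\le V$ on $X$, the last expression shows that
$$D(\ell,z)\ge0,\qquad D(\ell,z')\le2D(\ell,z)+|z-z'|^2.\tag{9}$$
Let $M^k(z)$ be the maximum of $M_\ell(z)$ over cuts stored before episode $k$. It is nondecreasing in $k$ and at most $M_V(z)$. By (8), $M^k(z)\le W^k(y)+\frac12|z-y|^2$ for all $y$.

**Step Two: One Batch.** Let $I$ be a batch in a cube with center $z$, and let $g_I$ be its average price. Expanding the squares gives
$$|I|M_{\ell_I}(z)=\sum_{k\in I}\Big[\lambda_k(x_k)+\tfrac12|z-x_k|^2-\tfrac12|x_k+g_k-z|^2+\tfrac12|g_k-g_I|^2\Big]-\beta\sqrt{|I|}.$$
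The running variance identity gives
$$\sum_{k\in I}|g_k-g_I|^2=\sum_{k\in I}(1-1/i_k)|g_k-\bar g_k|^2\ge\sum_{k\in I}\big(|g_k-\bar g_k|^2-4/i_k\big).$$
Together with $\sqrt{|I|}\le\sum_{k\in I}i_k^{-1/2}$, this yields
$$|I|M_{\ell_I}(z)\ge\sum_{k\in I}\big[\lambda_k(x_k)+\tfrac12|z-x_k|^2-\sigma_k\big].$$
Compare the right side first with $M^k(z)$ and then with $M_V(z)$:
$$\sum_{k\in I}(\Delta_k-\sigma_k)\le|I|\big(M_{\ell_I}(z)-M^{\min I}(z)\big),\tag{10}$$
$$0\le|I|\,D(\ell_I,z)\le\sum_{k\in I}(\eta_k+\sigma_k).\tag{11}$$

**Step Three: One Cube.** Let $B$ be a visited cube at level $j$ with batches $I_1,\dots,I_r$. Write $k\in B$ if episode $k$ selected $B$. Put $b_t=M^{\min I_t}(z_B)$ for $t\le r$ and $b_{r+1}=M_V(z_B)$. This sequence is nondecreasing, and $M_{\ell_{I_t}}(z_B)\le b_{t+1}$. So (10) telescopes to
$$\sum_{k\in B}(\Delta_k-\sigma_k)\le n_j\big(M_V(z_B)-b_1\big).\tag{12}$$
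For the root, $z_B\in X$ and the zero cut is stored. The right side is then at most $Hn_0$.

**Step Four: Children.** Suppose $B$ was split, and let $B'$ be a visited child. All $A$ cuts of $B$ were stored before $B'$ was first visited. Apply (9) to each of them, average, and use (11). The right side of (12) for $B'$ is at most
$$16n_j\Big(\frac2{An_j}\sum_{k\in B}(\eta_k+\sigma_k)+\rho_B^2\Big)=\frac{32}A\sum_{k\in B}\Big(\eta_k+\sigma_k+\frac{\rho_k^2}2\Big).$$
There are $2^d$ children, and $2^d\cdot32/A=1/H$. Sum (12) over all visited cubes. By (11), the corresponding sums over unsplit cubes are nonnegative, so they may be added to the right side. ∎

### D.3 Final Bounds

*Proof of Theorems 4.2 and 4.5.* **Counting.** Fix $h$, and let $K_j$ be the number of visits to level $j$ cubes. Then $\sum_jK_j=K$ and $K_j\le An_02^{(d+4)j}$. Set $\tau=(An_0/K)^{1/(d+4)}$. Treating the levels with $2^{-j}\le\tau$ and those with $2^{-j}>\tau$ separately gives
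$$S:=\sum_jK_j4^{-j}\le K\tau^2+2An_0\tau^{-(d+2)}=3K\tau^2,$$
$$\sum_j\frac{K_j}{n_j}\le\frac{K\tau^4}{n_0}+2A\tau^{-d}=3A\tau^{-d}.$$
The second sum bounds the number of complete batches, and each split uses $A$ of them. An open batch needs only a count and a running sum. It is enough to impose (5) at the $2^d$ vertices of $[-1,1]^d$. This proves Theorem 4.5.

A batch at level $j$ has $\beta\sqrt{|I|}\le n_j4^{-j}$, so the complete batches contribute at most $S$ to $\beta\sum_I\sqrt{|I|}$. Each cube has at most one incomplete batch. Those in the children of a split level $j$ cube contribute at most $2^{d+2}n_j4^{-j}\le An_j4^{-j}$, which is the parent's share of $S$. Including the root,
$$\beta\sum_ki_k^{-1/2}\le2\beta\sum_I\sqrt{|I|}\le4S+2n_0.\tag{13}$$

**Martingale Terms.** Let $\mathcal R=C(Hn_0)^{2/(d+4)}K^{(d+2)/(d+4)}$, where $C\ge1$ is a large constant depending on $d$. If $K<Hn_0$, both quantities in Theorem 4.2 are at most $HK\le H\mathcal R$. So assume $K\ge Hn_0$.

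Given the history up to $x_h^k$, the selected cube is independent of $g_h^k$. By (5), $\chi_k-\rho_k^2$ has nonpositive conditional mean, and its absolute value is $\lesssim1$. The variables $\nu_h^k=V_h(x_h^k)-(T_{f_h^k}V_{h+1})(x_h^k)$ are martingale differences bounded by $1+\sqrt d$. By the Azuma–Hoeffding inequality, with probability at least $1-\gamma/2$, for all $h$,
$$\sum_k(\chi_k-\rho_k^2)\lesssim\sqrt{Kn_0},\qquad\sum_k\nu_h^k\lesssim\sqrt{Kn_0}.$$
We also have $\sum_k\rho_k^2\lesssim S$ and $\beta\ge2$. Each of $S$, $Hn_0$ and $\sqrt{Kn_0}$ is $\lesssim\mathcal R/C$. For $C$ large enough, Lemma D.2 and (13) give
$$\sum_k\Delta_h^k\le\frac1H\sum_k\eta_h^k+\mathcal R,\qquad\sum_k\nu_h^k\le\mathcal R.\tag{14}$$

**Recursion.** Let $E_h=\sum_k(V_h-W_h^k)(x_h^k)=\sum_k(\Delta_h^k+\eta_h^k)$, and let $E_{H+1}=0$. Since $c_h+V_{h+1}(x_{h+1})\ge(T_{f_h}V_{h+1})(x_h)$, we have
$$\sum_k\eta_h^k\le E_{h+1}+\sum_k\nu_h^k\le E_{h+1}+\mathcal R.$$
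By (14), $E_h\le(1+1/H)E_{h+1}+3\mathcal R$, and so $E_h\le6H\mathcal R$ for all $h$. The case $h=1$ bounds the cumulative error of the lower bounds.

Substituting back into (14) gives $\sum_k\Delta_h^k\le8\mathcal R$. Finally,
$$\mathrm{Regret}(K)\le\sum_k\Big(\sum_hc_h^k-W_1^k(x_1^k)\Big)=\sum_{h,k}\Delta_h^k\le8H\mathcal R.\qquad∎$$

## E Lower Bounds

Both proofs use the following construction, with $m\in\{d-1,d\}$. Set
$$n=\lceil K^{1/(m+4)}\rceil,\qquad\mathcal G=\{1/n,2/n,\dots,1\}^m,\qquad\kappa=\frac1{32dn^2}\ge\frac{K^{-2/(m+4)}}{128d}.$$
When $m=0$, the grid $\mathcal G$ is a single point. For $v\in\mathcal G$ and $u\in[0,1]^m$, let
$$t_v(u)=\frac1{4d}\Big(\langle v,u\rangle-\tfrac12|v|^2\Big).$$
Then $|t_v|\le1/8$ and $|\nabla t_v|\le1/4$. For distinct $v,v'\in\mathcal G$,
$$t_v(v)-t_{v'}(v)=\frac{|v-v'|^2}{8d}\ge4\kappa.\tag{15}$$
Let $\zeta$ have density $\varrho(t)=4\cos^2(2\pi t)$ on $[-1/4,1/4]$. For $\theta\in\{\pm1\}^{\mathcal G}$, let $P_\theta$ be the law of $(v,\zeta+\kappa\theta_v)$, where $v$ is uniform on $\mathcal G$ and independent of $\zeta$.

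**Lemma E.1.** *If $\theta$ and $\theta'$ differ in one entry, then $\mathrm{TV}(P_\theta^{\otimes k},P_{\theta'}^{\otimes k})\le1/2$ for all $k\le K$.*

*Proof.* The function $\sqrt\varrho$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $4\pi^2$. Hence
$$\int\big(\sqrt{\varrho(t-\kappa)}-\sqrt{\varrho(t+\kappa)}\big)^2dt\le16\pi^2\kappa^2.$$
The differing entry is sampled with probability $n^{-m}$. Squared Hellinger distance is subadditive over products, and with this normalization it bounds the squared total variation. So $\mathrm{TV}^2\le16\pi^2\kappa^2Kn^{-m}\le\pi^2/64<1/4$. ∎

*Proof of Theorem 4.3.* Take $m=d-1$ and write states as $(u,a)\in[0,1]^{d-1}\times[0,1]$. Draw independent uniform signs $\theta_{h,v}$ once, before the first episode. In each episode, draw independent copies $\zeta_h$ of $\zeta$ and independent uniform points $v_2,\dots,v_{H+1}\in\mathcal G$. Let $F_1=0$, and for $h\ge2$ let
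$$F_h(u,a)=\tfrac12+\zeta_ha+\max_{v\in\mathcal G}\big[t_v(u)+\kappa\theta_{h,v}a\big].$$
Set $f_h(x,y)=F_h(x)$ if $y\in\{v_{h+1}\}\times[0,1]$, and $f_h(x,y)=+\infty$ otherwise. Each $F_h$ is convex, $1$-Lipschitz and $[0,1]$-valued. Since $T_{f_h}W$ equals $F_h$ plus a constant, Assumption 1 holds.

For $h\ge2$ the state has the form $(v_h,a_h)$. By (15), near this point
$$F_h(u,a)=\tfrac12+t_{v_h}(u)+Y_ha,\qquad Y_h=\zeta_h+\kappa\theta_{h,v_h}.$$
Let the solver return the gradient of this affine function, and break ties without reference to the signs. All feedback is then determined by the $v_h$, the $Y_h$ and the learner's own choices. We may reveal these variables to the learner. The pairs $(v_h,Y_h)$ are independent with laws $P_{\theta_h}$, whatever the learner does.

The choice $a_h$ affects only the cost at step $h$, and it is made before $\zeta_h$ is drawn. Its expected excess cost is $\kappa a_h$ if $\theta_{h,v_h}=1$, and $\kappa(1-a_h)$ otherwise.

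Fix $k$ and $h\ge2$. Condition on $v_h^k=v$ and on all signs other than $\theta_{h,v}$. The data available when $a_h^k$ is chosen depend on that sign only through $k-1$ samples from $P_{\theta_h}$. By Lemma E.1, the excess cost averaged over the sign is
$$\frac\kappa2\big(\mathbb E_+a_h^k+1-\mathbb E_-a_h^k\big)\ge\frac\kappa4.$$
This holds in every episode, so it also bounds the quality of a final policy. Summing, some choice of signs gives expected regret at least
$$\frac{(H-1)K\kappa}4\ge\frac H{1024d}K^{\frac{d+1}{d+3}}.\qquad∎$$

*Proof of Theorem 4.4.* Take $m=d$ and draw uniform signs $\theta_v$. Let the initial states be i.i.d. uniform on $\mathcal G$. Set $f_h=0$ for $h\ge2$ and
$$f_1(x,y)=\tfrac12+\zeta+\max_{v\in\mathcal G}\,[t_v(x)+\kappa\theta_v].$$
As before, this is a valid instance. By (15), each episode reveals only one sample from $P_\theta$, and $V_1(v)=\frac12+t_v(v)+\kappa\theta_v$ for $v\in\mathcal G$.

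Fix $k$, write $v=x_1^k$, and let $\mathcal E$ be the event $\underline V^k\le\frac12+t_v(v)-\kappa$. If $\theta_v=-1$ and $\mathcal E$ fails, the announcement is invalid. Hence $\mathbb P(\mathcal E\mid\theta_v=-1)\ge3/4$. Applying Lemma E.1 conditionally on $v$ and the other signs gives $\mathbb P(\mathcal E\mid\theta_v=1)\ge1/4$.

So with probability at least $1/8$, the announcement is at least $2\kappa$ below $V_1(v)$. Summing over $k$, some choice of signs gives expected total error at least
$$\frac{K\kappa}4\ge\frac1{512d}K^{\frac{d+2}{d+4}}.\qquad∎$$
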